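# LAG OVERLAP AND THE LIMITS OF SELECTION IN PARTIALLY LINEAR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much smoothness is needed to select and estimate the components of a stable partially linear autoregression whose order has a known bound. With Gaussian errors, pointwise consistent selection needs none: a cross-validation rule separates nonlinear, linear and absent lags for every bounded measurable nonlinearity. Uniform root-$n$ estimation of the linear coefficients is governed by the largest number $r$ of elements that the set of nonlinear lags shares with a nonzero translate of itself, rather than by the number $q$ of such lags. For independent errors with a smooth positive density and Hölder exponent $s>r/4$, we construct a root-$n$ estimator that is efficient under Gaussian errors. For Gaussian errors, $s<r/4$ and sufficiently many candidate lags, no estimator is uniformly root-$n$ consistent. If in addition the nonlinear lags form an arithmetic progression, the minimax exponent is $4s/(4s+q-1)$. Since there are lag sets of every size $q\ge2$ with $r=1$, the linear component can escape the curse of dimensionality without any additive structure.

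*Key words and phrases:* Cross validation, higher-order influence function, lag selection, minimax rate, partially linear model, Sidon set.

## 1. Introduction

Cheng and Tong (1992) and Yao and Tong (1994) showed that cross-validation can find the lags of a nonparametric autoregression. Related criteria are studied by Tjøstheim and Auestad (1994) and Tschernig and Yang (2000). For partially linear time series, Gao and Tong (2004) select both components at once, and Avramidis (2005) selects them in two steps. These results assume that the unknown function is smooth. The two-step method also relies on the linear coefficients being estimable at the parametric rate, which Avramidis (2005) takes as an assumption. That property is a main reason for using the model, so one would like to know when it holds.

For independent data the subject is well developed. After Robinson (1988) and Speckman (1988), Donald and Newey (1994) obtained the parametric rate when the Hölder exponents of two nuisance regressions add up to more than $q/2$, where $q$ is the number of nonlinear regressors. With a common exponent $s$, this reads $s>q/4$. Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) proved a matching lower bound for the corresponding nonparametric functional; see also Newey and Robins (2018). The same threshold appears in recent work on residual variances by Aronow and Lopatto (2026). For time series, root-$n$ estimators under sufficient smoothness conditions are given by Fan and Li (1999), Schick (1999) and Gao and Yee (2000). We are not aware of a sharp condition in that literature.

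In this paper we show that an autoregression does not obey the rule $s>q/4$. Let $A$ be the set of nonlinear lags and define its *overlap* by

$$r=\max_{k\ge1}|A\cap(A+k)|. \tag{1}$$

For stable models with a smooth positive error density, $s>r/4$ suffices for the classical normal limit (Theorem 2). For Gaussian errors and enough candidate lags, $s<r/4$ rules out uniform root-$n$ estimation, and also uniform selection at that scale (Theorem 3). We always have $r\le q-1$, and $r=1$ when $q\ge2$ and the positive differences of elements of $A$ are distinct. We also show that, with Gaussian errors, pointwise consistent selection requires no smoothness (Theorem 1).

Several of our tools have precedents. Multilinear expansions around a pilot estimate, with restrictions on the combinations of resolutions that are kept, come from Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Separate subsamples for separate factors are used by Newey and Robins (2018). Mixture lower bounds go back to Bickel and Ritov (1988) and Birgé and Massart (1995), and Wang, Brown, Cai and Levine (2008) use a rough mean to imitate noise. Schick and Wefelmeyer (2007) exploit time series structure to obtain root-$n$ density estimates. Our upper bound rests on an expansion of the design density in terms of the transition density, in which any two factors share at most $r$ rough coordinates. Our lower bound rests on a rough function of the lags that imitates a moving average.

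Sections 2 and 3 treat the two selection steps, and Section 4 constructs the estimator. Sections 5 and 6 contain discussion and examples. Proofs are in the Appendix.

## 2. The Model and Selection of the Nonlinear Lags

Fix $d$, write $W_t=(Y_{t-1},\dots,Y_{t-d})^T$, and suppose that we observe $Y_{1-d},\dots,Y_n$ from the stationary solution of

$$Y_t=m(W_t)+\varepsilon_t. \tag{2}$$

**A1** The errors are i.i.d. and $\varepsilon_t$ is independent of the past. They have mean zero, finite variance $\sigma^2$, and a bounded, everywhere positive density $f$ with bounded derivatives of every order.

**A2** $m(w)=c^Tw+m_1(w)$, where $\|c\|_1\le\kappa$ and $m_1$ is measurable with $|m_1|\le R$. Here $0<\kappa<1$ and $R>0$.

Lemma 1 below shows that the stationary law exists and is unique.

**Definition 1.** Lag $j$ is *linear* if $m(w)-\theta_jw_j$ agrees almost everywhere, for some number $\theta_j$, with a function that does not depend on $w_j$. Otherwise it is *nonlinear*. We write $A_0$ for the set of nonlinear lags and $M_0$ for the set of linear lags with $\theta_j\neq0$.

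Put $\lambda=\lceil(\log n)^{1/4}\rceil$ and partition $[-\lambda,\lambda]^d$ into cubes of side $1/\lambda$. Let $\tilde m$ be the regressogram of $Y_t$ on $W_t$, set to zero on empty cubes and outside $[-\lambda,\lambda]^d$. Let $\tilde m^{(-t)}$ be its leave-one-out version. Define

$$CV=\frac1n\sum_{t=1}^n\{Y_t-\tilde m^{(-t)}(W_t)\}^2,\qquad 
\tilde\sigma^2=\frac2{\lambda^2}\log\Big\{\frac1n\sum_{t=1}^n 1(W_t\in[-1,1]^d)\,e^{\lambda Y_t}\Big\},$$

and $T_n=(CV-\tilde\sigma^2+\lambda^{-1/2})_+$.

Let $\|\cdot\|_*$ be the $L^2$ norm with weight $\exp(-\sum_jw_j^4)$. In this norm, let $d_j(h)$ be the distance from $h$ to the functions for which lag $j$ is linear. Let $d_j^0(h)$ be its distance to the functions that do not depend on $w_j$. Both subspaces are closed.

**Definition 2.** The selected sets are

$$\hat A=\{j:d_j(\tilde m)>T_n^{1/4}\},\qquad \tilde M=\{j\notin\hat A:d_j^0(\tilde m)>T_n^{1/4}\}.$$

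**Theorem 1.** *Suppose that* A1–A2 *hold and that the errors are Gaussian with unknown variance. Then $P(\hat A=A_0,\ \tilde M=M_0)\to1$.*

**Remark 1.** Without smoothness, $\tilde m$ has no known rate of convergence on which to base a threshold. The statistic $T_n$ bounds its squared error from the data. This combines risk-based confidence balls, as in Robins and van der Vaart (2006), with estimation of a Gaussian variance from a Laplace transform, as in Matias (2002). Theorem 1 is pointwise and does not say how small a coefficient can be detected. We turn to that question next.

## 3. Estimation and Selection of the Linear Lags

Fix $A\subset\{1,\dots,d\}$ with $1\le q=|A|<d$, and let $r$ be as in (1). Put $Z_t=(Y_{t-j})_{j\in A}$ and $X_t=(Y_{t-j})_{j\notin A}$, and split $w=(x,z)$ accordingly. For $s>0$, the norm of $C^s$ is the sum of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of the highest order.

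**B1** $m(w)=x^T\theta+g(z)$ with $g(z)=\gamma^Tz+g_0(z)$, where $\|\theta\|_1+\|\gamma\|_1\le\kappa$ and $\|g_0\|_{C^s(\mathbb R^q)}\le R$.

Let $\Theta_s$ be the set of these functions $m$. Uniformity always refers to $m\in\Theta_s$ with $f$ fixed. Write

$$U_t=X_t-E(X_t|Z_t),\qquad \Sigma=E(U_tU_t^T).$$

**Theorem 2.** *Let* A1 *and* B1 *hold.*

(1) *If $s>r/4$, there is an estimator such that, uniformly over $\Theta_s$,*

$$\sqrt n(\hat\theta-\theta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{t=1}^nU_t\varepsilon_t+o_p(1), \tag{3}$$

*and $\sqrt n\,\Sigma^{1/2}(\hat\theta-\theta)$ converges in law to $N(0,\sigma^2I)$.*

(2) *If $s\le r/4$ and $\beta<\max\{2s/r,\ 4s/(4s+q-1)\}$, there is an estimator with $\hat\theta-\theta=o_p(n^{-\beta})$ uniformly over $\Theta_s$.*

For Gaussian errors, $U_t\varepsilon_t/\sigma^2$ is the efficient score, so (3) attains the information bound. Theorems 1 and 2 immediately give the following selection result.

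**Corollary 1.** *Let* A1 *and* B1 *hold with $s>r/4$, and let $\sqrt n\,c_n\to\infty$. Then $\{j\notin A:|\hat\theta_j|>c_n\}$ equals the support of $\theta$ with probability tending to one, uniformly over the members of $\Theta_s$ whose nonzero $\theta_j$ have modulus at least $2c_n$. For Gaussian errors,* (3) *remains true at each fixed model with $A_0=A$ when the estimator is computed with $\hat A$ in place of $A$.*

For the converse, suppose $r\ge1$ and let $k$ be a shift that attains the maximum in (1).

**B2** Either $k\notin A$ or $k+\max A\le d$.

This condition holds automatically when $d\ge2\max A$.

**Theorem 3.** *Let* A1 *and* B1 *hold, with errors known to be standard normal.*

(1) *Suppose that $s\le r/4$ and* B2 *holds. For some $c>0$, consider testing $\theta=0$ against the alternative that $\theta$ has exactly one nonzero entry, of modulus at least*

$$c\,n^{-4s/(4s+r)}(\log n)^{-2}.$$

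*For every sequence of tests, the sum of the two maximal error probabilities over $\Theta_s$ has lower limit at least one. In particular, if $s<r/4$, no estimator is uniformly root-$n$ consistent.*

(2) *Suppose that $s<r/4$. Let $m\in\Theta_s$ satisfy $\|g_0\|_{C^s}<R$ and $\Gamma=E(U_t\varepsilon_{t-k})\ne0$. If an estimator satisfies* (3) *at this one model, then there are $m_n\in\Theta_s$, with the same $\theta$ and with $\|m_n-m\|_{C^s}\to0$, along which $\sqrt n(\hat\theta-\theta)$ is not bounded in probability.*

If $k<\min A$, then $\varepsilon_{t-k}$ is independent of $Z_t$ and the entry of $\Gamma$ for lag $k$ equals one. In that case $\Gamma\ne0$ at every model.

An arithmetic progression has $r=q-1$, so the upper and lower exponents agree.

**Corollary 2.** *Let the errors be standard normal, let $A$ be an arithmetic progression satisfying* B2, *and let $s\le(q-1)/4$. The supremum of the exponents $\beta$ for which $\theta$ can be estimated at the rate $n^{-\beta}$, uniformly over $\Theta_s$, is $4s/(4s+q-1)$.*

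**Remark 2.** Informally, the part of $g(Z_t)$ that is too fine to be estimated acts as additional noise. It biases the linear coefficients only if it is serially dependent. The fine parts of $g(Z_t)$ and $g(Z_{t-k})$ are correlated through the coordinates that the two vectors share, and there are $|A\cap(A+k)|$ of these. The main task in proving Theorem 2 is to show that interactions among three or more dates do not raise the threshold.

## 4. The Estimator and the Choice of Resolution

Fix $b\ge1$ and $0<\eta<1/(6d+6)$. Put

$$B=[-b,b],\qquad \alpha=\min(s,1),\qquad N=\lceil n^\eta\rceil,\qquad\delta=N^{-\alpha}.$$

Choose an integer $L\ge\max\{s,1/(\eta\alpha)\}$, so that $\delta^L\le1/n$. Divide $B$ into $N$ equal intervals and call their products *cells*. We use three orthogonal projections.

- $\Pi_0$ averages a function on $B^d$ over each cell.
- $\Pi$ acts on a function of $(x,z,y)\in B^{d+1}$ with $z$ held fixed. It projects in $(x,y)$ onto the functions that, on each cell, are polynomials of degree at most $L$ in each coordinate.
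- $Q_j$ is the analogous projection in $z$, after each interval has been split into $2^j$ equal parts.

Write $\Delta_0=Q_0$ and $\Delta_j=Q_j-Q_{j-1}$. Where necessary, a function of $w$ is regarded as a function of $(w,y)$ that is constant in $y$.

Let $p(w,y)=f(y-m(w))$. Let $I_{t,\ell}$ indicate that the $(\ell+1)d$ observations preceding $Y_t$ all lie in $B$. Let $\nu_\ell$ be the density on $B^d$ of the measure $E\{I_{t,\ell}1(W_t\in dw)\}$. We abbreviate $I_t=I_{t,L}$ and $\nu=\nu_L$. For $V$ on $B^d$ and $P$ on $B^{d+1}$, define

$$(\mathcal T_PV)(y,w_1,\dots,w_{d-1})=\int_BV(w)P(w,y)\,dw_d .$$

The Markov property gives $\nu_\ell=\mathcal T_p^d\nu_{\ell-1}$. This relation has no counterpart in regression with an arbitrary design.

**Pilot estimates.** Take segments of the sample numbered $0,\dots,K$, where $K$ is specified below. Separate them from each other and from the start by gaps of length $n_0=\lfloor n/\log n\rfloor$. Segment 1 has length $n_1\sim n$ and the others have length $n_0$.

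From segment 0, form the histogram $\hat\nu_\ell$ of $W_t$ with weights $I_{t,\ell}$, and put $\hat\nu=\hat\nu_L$. Let $\hat p$ be the histogram of $(W_t,Y_t)$ with weights $I_t$, divided by $\hat\nu$. Let $\hat m$ be the histogram of $W_t$ with weights $I_tY_t$, divided by $\hat\nu$. If $\hat\nu$ vanishes on some cell, set $\hat\theta=0$. Otherwise put

$$\hat\mu(z)=\frac{\int x\hat\nu(x,z)dx}{\int\hat\nu(x,z)dx},\qquad \psi(w)=\hat\nu(w)\{x-\hat\mu(z)\},\qquad\hat\Sigma=\int_{B^d}\psi(w)x^Tdw .$$

Since $\int\psi(x,z)dx=0$ for every $z$, we have exactly

$$\hat\Sigma\theta=\int\psi\hat m+\int\psi(m-\hat m). \tag{4}$$

**Expansion.** We approximate $m-\hat m$ by a polynomial in the unknown functions

$$H=\Pi\{\nu(m-\hat m)\},\qquad D=\Pi\{\nu(p-\hat p)\},\qquad G_\ell=\Pi_0\nu_\ell-\hat\nu_\ell .$$

Starting from $V_0[u]=0$ and $u_0=v_0=0$, define

$$\begin{aligned}
V_\ell[u]&=\hat\nu_\ell+G_\ell+(1-\Pi_0)\mathcal T_{\hat p+u}^dV_{\ell-1}[u],\\
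u_{i+1}&=D/\hat\nu+\Pi\{(1-V_L[u_i]/\hat\nu)u_i\},\\
v_{i+1}&=H/\hat\nu+\Pi\{(1-V_L[u_L]/\hat\nu)v_i\}.
\end{aligned}\tag{5}$$

Multiplying out expresses $v_L$ as a finite sum of *monomials* $F(S_1,\dots,S_k)$. Each $F$ is a multilinear map determined by the pilots, $S_1=H$, and every other $S_i$ is one of $D,G_1,\dots,G_L$. The number of monomials and their largest degree $K$ depend only on $d$ and $L$. Put $T_F=(2b)^{-1}\int_{B^{d+1}}\psi F$.

**Unbiased estimates.** Write $\langle w\rangle$ for a unit mass at $w$ and "ave" for an average over a segment. Consider the following signed measures, restricted to $B^{d+1}$ or $B^d$:

$$\begin{aligned}
\hat H&=\operatorname{ave}\ I_t\{Y_t-\hat m(W_t)\}\langle W_t\rangle\otimes dy,\\
\hat D&=\operatorname{ave}\ I_t\{\langle W_t,Y_t\rangle-\langle W_t\rangle\otimes\hat p(W_t,y)dy\},\\
\hat G_\ell&=\operatorname{ave}\ I_{t,\ell}\langle W_t\rangle-\hat\nu_\ell(w)dw .
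\end{aligned}$$

For $S=H$ or $D$, let $S^{(j)}=\Delta_jS$ and $\hat S^{(j)}=\Delta_j\Pi\hat S$. The latter is well defined because $\Delta_j\Pi$ has a bounded kernel. For $S=G_\ell$, let $S^{(0)}=S$ and $\hat S^{(0)}=\Pi_0\hat S$, and set all higher components to zero.

**Definition 3.** With the $i$th argument computed from segment $i$, the estimator is

$$\hat\theta=\hat\Sigma^{-1}\Big\{\int\psi\hat m+\sum_F\ \sum_{j_1+\dots+j_k\le J}T_F\big(\hat S_1^{(j_1)},\dots,\hat S_k^{(j_k)}\big)\Big\}. \tag{6}$$

When $s>r/4$, we choose $\eta$ and $J$ so that

$$4(d+1)\eta+\frac{r(1+\eta)}{4s}\le1-\eta,\qquad 2^J\asymp n^{(1+\eta)/(2s)}. \tag{7}$$

For fixed $b$, the estimator uses no knowledge of $f$, $\kappa$ or $R$, and it is already root-$n$ consistent and asymptotically normal. To obtain (3), we let $b$ grow sufficiently slowly, at a speed that may depend on these quantities.

## 5. Further Discussion

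Two questions about the rate remain open. At $s=r/4$ we attain every exponent below $1/2$, but we do not decide whether the root-$n$ rate itself is attainable. For $s<r/4$ and lag sets other than progressions, our upper and lower exponents differ, by a factor smaller than two.

The least favourable models in Theorem 3(1) lie near linear autoregressions. At a strongly nonlinear model, Theorem 3(2) excludes locally uniform efficiency when $\Gamma\neq0$, but it does not exclude inefficient root-$n$ estimators.

Our procedures establish what is attainable. The degree $K$ can be very large, and convergence in Theorem 1 can be very slow. We make no claim about performance in samples of moderate size.

## 6. Examples

The errors in these examples are standard normal.

**Example 1.** The first simulation design of Avramidis (2005) has $d=4$ and $A=\{3,4\}$. For this lag pattern, $r=k=1$. The threshold is $s=1/4$, half of $q/4$. Below it the minimax exponent is $4s/(4s+1)$, and $\Gamma\ne0$ at every model.

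**Example 2.** The monthly seasonal pattern $A=\{1,2,12,13,24,25\}$ has $q=6$ and $r=3$. Efficient estimation is possible for Lipschitz $g$, although $q/4=3/2$.

**Example 3.** For $q\ge3$, let $A=\{1,2,4,\dots,2^{q-1}\}$. This is a Sidon set, meaning that its positive differences are distinct. Thus $r=1$, and $k=3$ satisfies B2. The threshold is $1/4$ for every $q$, with no restriction on the interactions in $g$.

## Appendix

Constants $C$ may depend on $d,\kappa,R,f,s,b,\eta$ and $L$, but not on $n$ or $m$. For functions, an unmarked norm is the supremum norm. We write $\mathcal F_t=\sigma(Y_u:u\le t)$, $P^t$ for the $t$-step kernel of $W_t$, and $\pi$ for its stationary law.

**Lemma 1.** *Under* A1–A2*, the following hold.*

(a) *The stationary law exists and is unique. For some $\rho<1$,*

$$|W_t|\le C\sum_{i\ge1}\rho^i(1+|\varepsilon_{t-i}|),\qquad \|P^t(w,\cdot)-\pi\|_{TV}\le C(1+|w|)\rho^t .$$

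*In particular, the process is geometrically $\beta$-mixing and $|W_t|^2$ is uniformly integrable over $m$.*

(b) *Let $\ell\le L$ and let $\phi$ vanish outside $B^{d+1}$ or $B^d$, as appropriate. The average of $I_{t,\ell}\phi(W_t,Y_t)$, of $I_{t,\ell}\phi(W_t)$, or of $I_{t,\ell}\phi(W_t)\varepsilon_t$ over $n'$ consecutive dates has variance at most $C\|\phi\|_2^2/n'$, where the norm refers to Lebesgue measure.*

(c) *Under* B1*, for $\ell\le L$,*

$$\nu_\ell\ge1/C,\quad\|\nu_\ell\|_{C^s(B^d)}\le C,\quad\|(1-\Pi_0)\mathcal T_p^dV\|\le C\delta\|V\|,\quad\|p-\Pi p\|\le C/n .$$

**Proof.** (a) Put $\rho_0=\kappa^{1/d}$ and $\Lambda(w)=\max_j\rho_0^j|w_j|$. Then $|c^Tw|\le\Lambda(w)$, so

$$\Lambda(W_{t+1})\le\rho_0\{\Lambda(W_t)+R+|\varepsilon_t|\}. \tag{8}$$

The $d$-step transition density $p_d(w',w)$ is a product of $d$ values of $f$. It is therefore bounded below on compact sets, uniformly in $m$.

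We apply Harris' theorem to $P^d$, in the following form (Hairer and Mattingly (2011)). Suppose a kernel satisfies $P\Lambda\le\rho_1\Lambda+C_1$ with $\rho_1<1$, and is minorized on $\{\Lambda\le C_2\}$ for some $C_2>2C_1/(1-\rho_1)$. Then it has a unique invariant law and converges to it geometrically with prefactor $C(1+\Lambda)$. The constants depend only on those in the hypotheses. This gives the second bound, and iterating (8) gives the first.

(b) Summands of the third kind are martingale differences with variance at most $C\|\phi\|_2^2$. Let $\xi_t$ be a summand of either other kind, and put $t_0=(L+1)d+1$. Since $f$ is bounded, $E\xi_t^2\le C\|\phi\|_2^2$. Also, $E(\xi_t|\mathcal F_{t-t_0})$ is a function of $W_{t-t_0+1}$ bounded by $C\|\phi\|_1\le C\|\phi\|_2$. By (a), for $t\ge t_0$,

$$|E(\xi_t|\mathcal F_0)-E\xi_t|\le C\|\phi\|_2(1+|W_1|)\rho^t .$$

The Cauchy–Schwarz inequality now gives $|\mathrm{Cov}(\xi_0,\xi_t)|\le C\|\phi\|_2^2\rho^t$ for all $t\ge0$.

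(c) The $C^s$ norm of $p_d(w',\cdot)$ is bounded uniformly in $w'\in\mathbb R^d$. On $B^d$ we have

$$\nu_0=\int p_d(w',\cdot)\pi(dw'),\qquad \mathcal T_p^dV=\int_{B^d}V(w')p_d(w',\cdot)dw' .$$

These formulas, the lower bound on $p_d$ and the tightness in (a) give the first three claims. Finally, $p$ has bounded derivatives of every order in $(x,y)$, so $\|p-\Pi p\|\le CN^{-L}\le C/n$. ∎

**Proof of Theorem 1.** For Gaussian errors, the formula for $p_d$ shows that $\pi$ has density at least $C^{-1}e^{-C|w|^2}$. Hence $\|\cdot\|_*\le C\|\cdot\|_{L^2(\pi)}$. Moreover, there are $n^{o(1)}$ cubes, each of probability at least $n^{-o(1)}$.

Let $\bar m$ equal the $\pi$-average of $m$ on each cube, and zero elsewhere. Then $\bar m\to m$ in $L^2(\pi)$. Indeed, this averaging is a contraction, and it converges on the dense set of continuous functions with compact support.

Geometric mixing and Davydov's covariance inequality give

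$$\mathrm{Var}\Big\{n^{-1}\sum_t\phi(W_t,Y_t)\Big\}\le C\{E\phi^4(W_t,Y_t)\}^{1/2}/n. \tag{9}$$

All moments of $Y_t$ are finite. Thus, with probability tending to one, $\max_t|Y_t|\le n^{1/8}$, and the count and response sum of every cube, divided by $n$, are within $n^{-1/3}$ of their means. On that event, for large $n$, $\tilde m$ and all the $\tilde m^{(-t)}$ are uniformly within $n^{-1/4}$ of $\bar m$. Applying (9) to $\{Y_t-\bar m(W_t)\}^2$, whose moments are bounded in $n$, yields

$$CV=\sigma^2+\|\tilde m-m\|_{L^2(\pi)}^2+O_p(n^{-1/4}).$$

Since $m$ is bounded on $[-1,1]^d$, the summands defining $\tilde\sigma^2$ have mean $\exp\{\lambda^2\sigma^2/2+O(\lambda)\}$. Their fourth moment is $\exp\{O(\lambda^2)\}=n^{o(1)}$. By (9), $\tilde\sigma^2=\sigma^2+O_p(1/\lambda)$.

It follows that $T_n\to0$ in probability, and that $\|\tilde m-m\|^2_{L^2(\pi)}\le T_n$ with probability tending to one. Consequently $\|\tilde m-m\|_*\le T_n^{1/4}$ with probability tending to one. Both $d_j$ and $d_j^0$ are 1-Lipschitz. A distance that vanishes at $m$ is therefore at most $T_n^{1/4}$ at $\tilde m$, while one that is positive at $m$ exceeds this threshold with probability tending to one. ∎

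We now prepare for Theorem 2. By Lemma 1(a), the joint law of the segments, including the lagged values they use, is within $C\rho^{n_0}$ in total variation of the product of their stationary laws. We may therefore treat the segments as independent.

**Lemma 2.** *There is an event $\mathcal E$, determined by segment 0 and with probability tending to one uniformly, on which the following hold for large $n$.*

(a) *$\|\hat\nu_\ell-\nu_\ell\|$, $\|\hat p-p\|$ and $\|\hat m-m\|$ are at most $C\delta$.*

(b) *For $S=H,D,G_\ell$, we have $S=\sum_jS^{(j)}$ and $\|S^{(j)}\|\le C\delta2^{-js}$.*

(c) *$\|v_L-(m-\hat m)\|\le C/n$.*

(d) *The monomials of degree one add up to the map $H\mapsto H/\hat\nu$.*

**Proof.** By Lemma 1(b), every histogram value has variance at most $CN^{d+1}/n_0$. The probability that any of them is more than $\delta$ from its mean is at most $CN^{2d+4}/n_0\to0$. Lemma 1(c) and Hölder continuity then give (a).

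For fixed $(x,y)$, the functions $H$ and $D$ have bounded $C^s$ norms in $z$ on each cell. Hence $\|S-Q_jS\|\le C(N2^j)^{-s}$ for these two. Together with $\|S\|\le C\delta$, which also holds for $G_\ell$, this proves (b).

Put $u=p-\hat p$ and $v=m-\hat m$. Division by $\hat\nu$ commutes with $\Pi$, and $\Pi$ fixes $\hat p$ and $v$. Therefore

$$\begin{aligned}
u&=D/\hat\nu+\Pi\{(1-\nu/\hat\nu)u\}+(p-\Pi p),\\
v&=H/\hat\nu+\Pi\{(1-\nu/\hat\nu)v\},\\
\nu_\ell&=\hat\nu_\ell+G_\ell+(1-\Pi_0)\mathcal T_p^d\nu_{\ell-1}.
\end{aligned}$$

The last identity and Lemma 1(c) give $\|V_L[u]-\nu\|\le C\delta^L\le C/n$. The polynomial map $V_L[\cdot]$ is Lipschitz on the unit ball of the supremum norm. Subtracting the first identity from (5), we find that, as long as $\|u_i\|\le1$,

$$\|u_{i+1}-u\|\le C\delta\|u_i-u\|+C(n^{-1}+\|u_i-u\|)\|u_i\|+C/n .$$

Induction gives $\|u_i-u\|\le C(\delta^{i+1}+n^{-1})$ for $i\le L$. Hence $\|V_L[u_L]-\nu\|\le C/n$. The second identity now gives $\|v_{i+1}-v\|\le C\delta\|v_i-v\|+C/n$, which proves (c).

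For (d), set $D$ and all $G_\ell$ to zero in (5). Then $u_L=0$. Since $\mathcal T_{\hat p}$ preserves functions that are constant on cells, $V_L[0]=\hat\nu$. Thus $v_L=H/\hat\nu$, whatever $H$ is. ∎

The overlap enters through the next lemma. For $y\in B$, let $\omega(y)\in[0,1)$ be the relative position of $y$ within its interval of the partition. Call a function on $B^d$ *type V* and a function on $B^{d+1}$ *type P*. For the two types respectively, define

$$h^*(\omega_1,\dots,\omega_d)=\sup\{|h(w)|:\omega(w_j)=\omega_j\text{ for all }j\},$$
$$h^*(\omega_A)=\sup\{|h(w,y)|:\omega(w_a)=\omega_a\text{ for all }a\in A\}.$$

**Lemma 3.** *Work on $\mathcal E$. Let $F$ be a monomial, and let $\mathcal P$ index its arguments of type P. There are finitely many variables in $[0,1]$, and for each $i\in\mathcal P$ a $q$-tuple $\mathcal S_i$ of distinct variables, such that for all piecewise polynomials $h_i$,*

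$$|T_F(h_1,\dots,h_k)|\le C\prod_{i\notin\mathcal P}\|h_i\|\int\prod_{i\in\mathcal P}h_i^*(\omega_{\mathcal S_i})\,d\omega. \tag{10}$$

*Any two tuples share at most $r$ variables. Any $l\ge1$ tuples together contain at least $q+l-1$ variables.*

**Proof.** Up to sign, a monomial is built from its arguments and from bounded pilot functions. The operations are division by $\hat\nu$ and the maps $\Pi_0V$, $\Pi(VP)$ and $\mathcal T_PV$, where the letters indicate types. Division by $\hat\nu$ costs a constant. On each cell, $|\Pi h|$ is at most $C$ times the average of $|h|$ in $(x,y)$. Hence

$$\begin{aligned}
(\Pi_0V)^*&\le\int V^*d\omega,\\
\{\Pi(VP)\}^*(\omega_A)&\le C\int V^*(\omega)P^*(\omega_A)\,d\omega_{A^c},\\
(\mathcal T_PV)^*(\omega_0,\dots,\omega_{d-1})&\le C\int V^*(\omega_1,\dots,\omega_d)P^*(\omega_A)\,d\omega_d .
\end{aligned}$$

Using these rules recursively bounds the starred version of each subexpression by an integral of the form (10) in which some variables remain free. The final integration against $\psi$ gives (10).

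To describe the tuples, give every variable an integer *date*. The free variables have dates $-1,\dots,-d$ in a subexpression of type V, and dates $-A$ in one of type P. We claim that each argument $i\in\mathcal P$ in a subexpression can be given a date $t_i$ with the following properties.

(i) $t_i\le-1$ in a subexpression of type V, and $t_i\le0$ in one of type P.

(ii) $\mathcal S_i$ contains exactly one variable of each date in $t_i-A$.

(iii) For $i\ne i'$ there is an integer $t>\min(t_i,t_{i'})$ such that the dates of $\mathcal S_i\cap\mathcal S_{i'}$ lie in $t-A$.

For a single argument of type P, take $t_i=0$. For pilots and arguments of type V there is nothing to check.

In a product $VP$, the free variables of $P$ are identified with the free variables of $V$ that have the same dates. All other variables stay distinct, so intersections within either factor are unchanged. An argument from $V$ and one from $P$ can share only variables with dates in $-A$. The former has date at most $-1$, so (iii) holds with $t=0$.

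The operator $\Pi$ only integrates out free variables. The operator $\Pi_0$ integrates out all of them and introduces new, unused ones. The operator $\mathcal T$ integrates out the free variable of date $-d$, introduces one of date 0, and lowers all dates by one. Each operation preserves (i)–(iii), which proves the claim.

By (ii) and (iii), $|\mathcal S_i\cap\mathcal S_{i'}|$ is at most the size of the intersection of two distinct translates of $A$, hence at most $r$.

Finally, list any $l$ arguments in order of nonincreasing date. The oldest variable of $\mathcal S_i$ has date $t_i-\max A$, which lies in no set $t-A$ with $t>t_i$. By (iii), it belongs to no tuple earlier in the list. Each tuple after the first therefore adds a new variable. ∎

**Proposition 1.** *For $J=O(\log n)$, conditionally on segment 0 and on $\mathcal E$,*

$$\hat\Sigma(\hat\theta-\theta)=\frac1{n_1}\sum_{t\in\text{segment }1}I_t\{X_t-\hat\mu(Z_t)\}\varepsilon_t+\mathcal R,$$

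*where, with $e_i=\min\{r(i-1)/2,\ (q-1)(1-1/i)\}$,*

$$E|\mathcal R|^2\le C(\log n)^C\Big\{\frac{\delta^2}n+2^{-2sJ}+\max_{2\le i\le K}n^{-i}N^{2(d+1)i}2^{Je_i}\Big\}. \tag{11}$$

**Proof.** Every operation in a monomial is bounded in the supremum norm. It is also bounded in $L^2$ as a function of one input when the other is bounded. Thus, for every $i$,

$$|T_F(h_1,\dots,h_k)|\le C\|h_i\|_2\prod_{i'\ne i}\|h_{i'}\|. \tag{12}$$

Lemma 1(b) shows that, on any segment,

$$E\Big|\int\phi\,d(\hat S-E\hat S)\Big|^2\le C\|\phi\|_2^2/n_0. \tag{13}$$

*Bias.* We have $E\hat S^{(j)}=S^{(j)}$, and the arguments in (6) are independent. By (4), (12) and Lemma 2(b)–(c), the bias is at most

$$C/n+C\sum_{k\le K}\ \sum_{j_1+\dots+j_k>J}2^{-s(j_1+\dots+j_k)}\le C/n+C(J+1)^K2^{-sJ}.$$

Now write each argument as its mean plus a centered part. The fluctuation of a monomial is a sum of terms indexed by the nonempty set $\mathcal I$ of centered arguments.

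*One centered argument.* Let $\mathcal I=\{i\}$ and fix the levels of the other arguments. The sum over $j_i$ telescopes to a single orthogonal projection of $\hat S_i-E\hat S_i$. Apply (12) and (13), and sum over the other levels using Lemma 2(b). The root mean square of the result is at most $C\delta^{k-1}n_0^{-1/2}$. For $k\ge2$ this is covered by (11).

For $k=1$, use Lemma 2(d) and the fact that $Q_J\Pi$ fixes $\psi/\hat\nu=x-\hat\mu(z)$. The total fluctuation is the centered average over segment 1 of

$$I_t\{X_t-\hat\mu(Z_t)\}\{\varepsilon_t+(m-\hat m)(W_t)\}.$$

The part containing $\varepsilon_t$ is the stated leading term. The other part has variance at most $C\delta^2/n$.

*Several centered arguments.* Let $|\mathcal I|\ge2$ and fix all levels. The term equals

$$\int\Psi(\zeta_i:i\in\mathcal I)\prod_{i\in\mathcal I}(\hat S_i-E\hat S_i)(d\zeta_i).$$

Here $\Psi$ is $T_F$ evaluated with $S_i^{(j_i)}$ in each place $i\notin\mathcal I$, and with the kernel of $\Delta_{j_i}\Pi$ or $\Pi_0$ at the point $\zeta_i$ in each place $i\in\mathcal I$. Applying (13) to one segment at a time bounds the second moment by $Cn_0^{-|\mathcal I|}\|\Psi\|_2^2$.

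The kernel of $\Pi_0$ is bounded by $CN^d$. Put $k_j(u)=2^j1(|u|\le2^{1-j})$. The starred kernel of $\Delta_j\Pi$ at $\zeta$ is at most

$$CN^{d+1}\prod_{a\in A}k_j(\omega_a-\omega'_a),$$

where the $\omega'_a$ are the relative positions of the $z$-coordinates of $\zeta$.

Insert these bounds in (10), and bound the uncentered arguments by constants. Put $\mathcal I'=\mathcal I\cap\mathcal P$, and for a variable $v$ put $\mathcal I_v=\{i\in\mathcal I':v\in\mathcal S_i\}$. The integral factors over the variables with $\mathcal I_v\ne\emptyset$, with factors

$$\Phi_v=\int_0^1\prod_{i\in\mathcal I_v}k_{j_i}(\omega-\omega'_{i,v})\,d\omega .$$

Different factors depend on disjoint coordinates $\omega'$. Each $\Phi_v$ has integral at most $C$, and supremum at most $C2^{\sum j_i-\max j_i}$, with the sum and maximum taken over $\mathcal I_v$. Therefore

$$\|\Psi\|_2^2\le CN^{2(d+1)|\mathcal I|}2^e,\qquad e=\sum_v\Big(\sum_{i\in\mathcal I_v}j_i-\max_{i\in\mathcal I_v}j_i\Big).$$

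If $\mathcal I'$ is empty, $e=0$. Otherwise we bound $e$ in two ways, with all indices in $\mathcal I'$. The intersection bound of Lemma 3 gives

$$e\le\sum_{i<i'}|\mathcal S_i\cap\mathcal S_{i'}|\min(j_i,j_{i'})\le r\sum_{i<i'}\frac{j_i+j_{i'}}2\le\frac{r(|\mathcal I|-1)}2J .$$

For the second bound, let $l_u$ be the number of indices with $j_i\ge u$. The union bound of Lemma 3 gives

$$e=\sum_{u\ge1}\Big(ql_u-\Big|\bigcup_{j_i\ge u}\mathcal S_i\Big|\Big)\le(q-1)\sum_{u\ge1}(l_u-1)_+=(q-1)\Big(\sum_ij_i-\max_ij_i\Big).$$

This is at most $(q-1)(1-1/|\mathcal I|)J$. Summing over the at most $(J+1)^K$ choices of levels proves (11). ∎

**Proof of Theorem 2.** On $\mathcal E$, $\hat\nu$ is bounded below, so $\hat\Sigma^{-1}$ is bounded.

(1) Make the choice (7). Then $2^{-2sJ}\le Cn^{-1-\eta}$. Since $i\le2(i-1)$ for $i\ge2$,

$$n^{-i}N^{2(d+1)i}2^{Jr(i-1)/2}\le\frac Cn\Big\{n^{-1+4(d+1)\eta+r(1+\eta)/(4s)}\Big\}^{i-1}\le Cn^{-1-\eta}.$$

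Hence $\mathcal R=o_p(n^{-1/2})$.

Define $\mu_b$ and $\Sigma_b$ like $\hat\mu$ and $\hat\Sigma$, with $\nu$ in place of $\hat\nu$. By Lemma 2(a), they differ from their pilot versions by $O(\delta)$. Put $U_t^b=I_t\{X_t-\mu_b(Z_t)\}$, so that $\Sigma_b=E\{U_t^b(U_t^b)^T\}$. Orthogonality of martingale differences and $n_1/n\to1$ give, uniformly for fixed $b$,

$$\sqrt n(\hat\theta-\theta)=\Sigma_b^{-1}n^{-1/2}\sum_{t=1}^nU_t^b\varepsilon_t+o_p(1). \tag{14}$$

Now let $b\to\infty$, recalling that $L$ does not depend on $b$. Omitting the index $t$, we have

$$E|U^b-U|^2=E\{(1-I)|U|^2\}+E\frac{|E(IU|Z)|^2}{E(I|Z)},$$

with $0/0=0$. Where $E(I|Z)\ge1/2$, the ratio is at most $2E\{(1-I)|U|^2\,|\,Z\}$, because $E(U|Z)=0$. The remaining event has probability at most $2P(I=0)$, and on it the ratio is at most $E(|U|^2|Z)$.

By Lemma 1(a), $|U|^2$ is uniformly integrable and $P(I=0)\to0$ uniformly. Thus $U^b\to U$ in $L^2$ and $\Sigma_b\to\Sigma$, uniformly. The least squares property of $\mu_1$ gives $\Sigma\ge\Sigma_1$, so $\Sigma^{-1}$ is uniformly bounded.

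For each integer $b$, the remainder in (14) exceeds $1/b$ with probability at most $1/b$ for all $n\ge n(b)$ and all $m\in\Theta_s$. Any integer sequence $b_n\to\infty$ with $n(b_n)\le n$ therefore gives (3).

The martingale central limit theorem applies along every sequence in $\Theta_s$. Uniform integrability gives the Lindeberg condition, and truncation and uniform mixing give convergence of the conditional variances. This proves the uniform normal limit.

(2) Keep $b=1$. First take $2^J\asymp n^{2\{1-4(d+1)\eta\}/r}$. The maximum in (11) is then $O(1/n)$, and $2^{-sJ}\asymp n^{-(2s/r)\{1-4(d+1)\eta\}}$. Taking $\eta$ small gives every $\beta<2s/r$.

Alternatively, take $2^J\asymp n^{4/(4s+q-1)}$ and put $\eta'=2(d+1)\eta<1/3$. The $i$th term of the maximum is $O(n^{\chi(i)})$, where

$$\chi(i)=-i(1-\eta')+\frac{4(q-1)}{4s+q-1}\Big(1-\frac1i\Big).$$

For $i\ge2$ we have $\chi(i+1)-\chi(i)\le-(1-\eta')+2/3<0$. Also, $\chi(2)=-8s/(4s+q-1)+2\eta'$. Taking $\eta$ small gives every $\beta<4s/(4s+q-1)$. ∎

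For the lower bounds, the errors are standard normal and $k$ again denotes a shift attaining (1).

**Proposition 2.** *Let $s\le r/4$, $h=n^{-2/(4s+r)}$, $0<\tau\le2h^s/\log n$ and $\iota\in\{0,1\}$. Let $m\in\Theta_s$, possibly depending on $n$, satisfy $\limsup\|g_0\|_{C^s}<R$. Let $\mathbb Q$ be the law of the path*

$$Y_t=m(W_t)+e_t,\qquad e_t=\varepsilon_t+\tau(\xi_t+\iota\xi_{t-k}),\qquad1\le t\le2n,$$

*where $Y_{1-d},\dots,Y_0$ and all $\varepsilon_t,\xi_t$ are independent standard normal variables. There is a prior on the members of $\Theta_s$ that have the same $\theta$ and lie within $(\log n)^{-1/4}$ of $m$ in $C^s$ with the following property. The mixture law of the stationary sample is within $o(1)$ in total variation of the $\mathbb Q$-law of the last $n+d$ observations.*

**Proof.** Let $S=\{a\in A:a+k\in A\}$, so that $|S|=r$, and put $V_t=(Y_{t-a})_{a\in S}$. Both $V_t$ and $V_{t-k}$ are subvectors of $Z_t$.

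Let $\xi(\cdot)$ be a smooth centered stationary Gaussian field on $\mathbb R^r$ with variance one, whose covariance vanishes outside $[-1,1]^r$. White noise convolved with a smooth bump is an example. Put

$$G(z)=\tau\{\xi(z_S/h)+\iota\,\xi(z_{S+k}/h)\}.$$

Let $\mathbb P$ be the law, averaged over the field, of a path of length $2n$ from (2) with $m+G$ in place of $m$ and the same initial law as $\mathbb Q$. We first show that $KL(\mathbb Q\|\mathbb P)\to0$.

*The two likelihoods.* Define the matrix $\mathbf B$ by $(\mathbf Bv)_t=v_t+\iota v_{t-k}$ for $1\le t\le2n$, and put $\Omega=I+\tau^2\mathbf B\mathbf B^T$. For a fixed path, write the covariance matrix of $(\xi(V_t/h))_{1-k\le t\le2n}$ as $I+\mathbf E$. Then $\mathbf E$ has zero diagonal, and

$$|\mathbf E_{tu}|\le1_{tu}:=1(|V_t-V_u|_\infty\le h).$$

Put $e_t=Y_t-m(W_t)$. Given the initial values, the $\mathbb Q$-density of the path is the $N(0,\Omega)$ density at $e$. Given the field as well, the $\mathbb P$-density is $\prod_tf(e_t-G(Z_t))$. Integrating over the field with the path held fixed gives the $N(0,\Omega+\tau^2\mathbf{BEB}^T)$ density at $e$.

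Write $\Omega=\mathbf C\mathbf C^T$ with $\mathbf C$ lower triangular, and set

$$\mathbf z=\mathbf C^{-1}e,\qquad\zeta=\mathbf B^T\mathbf C^{-T}\mathbf z,\qquad\mathbf M=\tau^2\mathbf C^{-1}\mathbf{BEB}^T\mathbf C^{-T}.$$

Under $\mathbb Q$, $\mathbf z_t$ is standard normal, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The operator norm of $\mathbf C^{-1}\mathbf B$ is at most 2. Since $I+\mathbf E\ge0$, we have $I+\mathbf M\ge(\mathbf C^T\mathbf C)^{-1}\ge I/2$ for large $n$. It follows that $(I+\mathbf M)^{-1}\le I-\mathbf M+2\mathbf M^2$. Using also $\log\det(I+\mathbf M)\le\operatorname{tr}\mathbf M$, we obtain

$$2KL(\mathbb Q\|\mathbb P)\le\tau^2\sum_{t\ne u}E_{\mathbb Q}\big[\mathbf E_{tu}\{\mathrm{Cov}(\zeta_t,\zeta_u)-\zeta_t\zeta_u\}\big]+8\tau^4E_{\mathbb Q}|\mathbf E\zeta|^2. \tag{15}$$

Each $\zeta_u$ is a fixed linear combination of the $\mathbf z_v$ with $v\ge u$. Hence, for $t<u$,

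$$E_{\mathbb Q}(\zeta_t\zeta_u|\mathcal F_{u-1})=\mathrm{Cov}(\zeta_t,\zeta_u).$$

Since $\mathbf E_{tu}$ is $\mathcal F_{u-1}$-measurable, the first sum in (15) vanishes.

*Counting close returns.* Because $\Omega\ge I$, every $Y_t$ has conditional density at most one given its past under $\mathbb Q$. For $t<u$, the event $1_{tu}=1$ places each of the $r$ values $Y_{u-a}$, $a\in S$, within $h$ of an earlier value. Its probability is therefore at most $Ch^r$.

For three distinct dates, $1_{tu}1_{tv}=1$ places all three vectors within $2h$ of each other. If the two latest dates are more than $d$ apart, this constrains $2r$ distinct observations in the same way, so the probability is at most $Ch^{2r}$. The other triples number $O(n^2)$, and each has probability at most $Ch^r$. Since $nh^r\le1$,

$$E_{\mathbb Q}\sum_t\Big(\sum_{u\ne t}1_{tu}\Big)^2\le C(n^2h^r+n^3h^{2r})\le Cn^2h^r .$$

The sum on the left is always $O(n^3)$, and $|\mathbf E\zeta|^2$ is at most this sum times $\max_u\zeta_u^2$. The $\zeta_u$ are centered normal variables with variance at most 4. Truncating their maximal square at a large multiple of $\log n$ gives $E_{\mathbb Q}|\mathbf E\zeta|^2\le Cn^2h^r\log n$. Thus

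$$KL(\mathbb Q\|\mathbb P)\le C\tau^4n^2h^r\log n\le C(\log n)^{-3}.$$

*The prior.* Let $\chi_n$ be a smooth cutoff that equals one on $[-n,n]^q$ and zero outside $[-n-1,n+1]^q$, with derivatives bounded uniformly in $n$. By Fernique's theorem, the $C^{\lceil s\rceil+1}$ norm of $\xi$ on a unit cube has Gaussian tails. A union bound over polynomially many cubes gives

$$\|\chi_nG\|_{C^s}=O_p(\tau h^{-s}\sqrt{\log n})=O_p((\log n)^{-1/2}).$$

Take as prior the law of $m+\chi_nG$, conditioned on $\|\chi_nG\|_{C^s}\le(\log n)^{-1/4}$. The conditioning event has probability tending to one, and on it $m+\chi_nG\in\Theta_s$ for large $n$.

On that event, (8) bounds the second moments of the path generated by $m+\chi_nG$. This path therefore leaves $[-n,n]$ with probability $O(1/n)$. Until it does, it agrees with the path generated by $m+G$ from the same errors. By Lemma 1(a), the law of its last $n+d$ observations is within $C\rho^n$ of the stationary law. Pinsker's inequality completes the proof. ∎

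**Proof of Theorem 3.** (1) Let $\tau=h^s/\log n$. Choose $c_1\in(0,1)$ and $v>0$ such that

$$v(1+c_1^2)=1+2\tau^2,\qquad vc_1=\tau^2 .$$

Then $c_1\sim\tau^2$ and $1<v<1+2\tau^2$. For $\iota=1$, the errors in Proposition 2 have the law of $\epsilon'_t+c_1\epsilon'_{t-k}$, where the $\epsilon'_t$ are i.i.d. $N(0,v)$.

Put $a^*=\max A$. Let $\varphi_0(x)=1$ if $k\notin A$, and $\varphi_0(x)=1-(\kappa/2)x^{a^*}$ otherwise. Put $\varphi_1(x)=(1+c_1x^k)\varphi_0(x)$. Let $m^0$ and $m^1$ be the linear autoregressions with these characteristic polynomials. By B2, both belong to $\Theta_s$ for large $n$. The first has $\theta=0$. The second has a single nonzero entry of $\theta$, which is $\theta_k=-c_1$ in the first case and $\theta_{k+a^*}=c_1\kappa/2$ in the second.

Apply Proposition 2 to $m^0$ with $\iota=0$ and amplitude $\sqrt{v-1}$, and to $m^1$ with $\iota=1$ and amplitude $\tau$. Call the resulting path laws $\mathbb Q_0$ and $\mathbb Q_1$.

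Let $Y'_t$ be the series obtained by applying the filter $\varphi_0$ to $Y_t$. Under $\mathbb Q_0$, the $Y'_t$ with $t\ge1$ are i.i.d. $N(0,v)$ and independent of the initial values. Under $\mathbb Q_1$, the differences $b_t=Y'_t-\epsilon'_t$ satisfy $b_t=-c_1b_{t-k}$ for $t\ge1$. They are therefore determined by the variables with dates at most zero. Given those variables, the $Y'_t$ are independent $N(b_t,v)$. By convexity,

$$KL(\mathbb Q_1\|\mathbb Q_0)\le\frac1{2v}E\sum_{t\ge1}b_t^2\le Cc_1^2\to0 .$$

The two mixtures thus have total variation distance tending to zero. Since $c_1\sim n^{-4s/(4s+r)}(\log n)^{-2}$, the assertion about tests follows. If $s<r/4$, then $\sqrt n\,c_1\to\infty$, so a uniformly root-$n$ consistent estimator would give a test that contradicts it.

(2) Fix $c>0$ and apply Proposition 2 with $\iota=1$ and $\tau^2=c/\sqrt n$. This is allowed for large $n$ because $s<r/4$. Let $\mathbb Q_0$ now be the path law with $\tau=0$. By Lemma 1(a), (3) holds under $\mathbb Q_0$ for the estimator computed from the last $n+d$ observations.

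The ratio $d\mathbb Q/d\mathbb Q_0$ is that of $N(0,\Omega)$ to $N(0,I)$. Expanding $\log\det\Omega$ and $\Omega^{-1}$ to second order in $\tau^2$ gives, under $\mathbb Q_0$,

$$\log\frac{d\mathbb Q}{d\mathbb Q_0}=\frac c{\sqrt n}\sum_{t=k+1}^{2n}(\varepsilon_t^2-1+\varepsilon_t\varepsilon_{t-k})-3c^2+o_p(1).$$

By the martingale central limit theorem, this converges to $N(-3c^2,6c^2)$ jointly with $\sqrt n(\hat\theta-\theta)$. The limiting covariance is $c\Sigma^{-1}\Gamma$. Le Cam's third lemma shows that, under $\mathbb Q$,

$$\sqrt n(\hat\theta-\theta)\to N(c\Sigma^{-1}\Gamma,\Sigma^{-1})$$

in law. The same limit holds under the mixture of Proposition 2.

Thus, for each large $c$ and all sufficiently large $n$, some member of $\Theta_s$ with the same $\theta$, and within $(\log n)^{-1/4}$ of $m$, satisfies

$$P\{\sqrt n|\hat\theta-\theta|>c|\Sigma^{-1}\Gamma|/2\}\ge1/2 .$$

Letting $c$ tend to infinity sufficiently slowly gives the sequence $m_n$. ∎
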